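# When Does Bayesian Classification Eliminate the Best Hidden Markov Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive Bayesian classifier assigns posterior probabilities to a countable collection of Hidden Markov Models. A model that is strictly best in cross entropy eventually beats each of its rivals. We ask when its posterior probability nevertheless tends to zero almost surely. For a source with exponentially fading memory and a regular best model, we give a necessary and sufficient condition, valid for every prior. As in Wiener's test, the condition is that a series of capacities of explicit convex sets converges. If the series diverges, the posterior probability has upper limit one. With $K$ states and $L$ symbols, elimination is possible exactly when the number of parameters $K(K+L-2)$ is at least four. For general ergodic sources the threshold is two.

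## 1 Introduction

Suppose that a stationary process is classified by Bayes' rule among countably many Hidden Markov Models (HMM's), none of which need be correct. Kehagias [13] proved that the posterior odds of any model against one of smaller cross entropy tend to zero. Hence a unique best model receives all the limiting mass in every finite truncation that contains it, and he proposed truncation as the way to handle infinite collections. Can the exact classifier discard for good the very model that all these truncations select? We obtain three results.

1. We prove a dichotomy. The posterior probability of a regular best model either tends to zero or has upper limit one, almost surely. An explicit series decides which.

2. We determine, up to constant factors, the probability that the best model holds a given share of the posterior at time $t$.

3. We find all numbers of states and symbols for which a unique best model can be eliminated, both for sources with fading memory and for the ergodic sources of [13].

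If the source belongs to the collection, Doob's theorem [7] rules out elimination. Under misspecification, the theorems of Berk [4], Kleijn and van der Vaart [14] and Shalizi [18] control the mass of *neighborhoods* of the best models, rather than the mass of one model. The almost sure limits in [6] concern pairwise Bayes factors, and [19] studies finitely many equally wrong models in distribution. Jin [11] recently determined which best-fitting parameters a smooth prior selects. He assumes that excess cross entropy dominates the second moment of the log likelihood ratio near the minimizers. In our regular setting, with fading memory, that assumption excludes elimination. Grünwald and Langford [8] showed that Bayes can miss the best member of a countable class, by an infinite dimensional construction. Our models have a fixed finite dimension, and we seek an exact criterion.

The closest idea known to us is due to Blume and Easley [5]. They consider finitely many traders with i.i.d. beliefs and equal survival indices. They relate survival to the convex position of the beliefs and to the recurrence of a random walk. We also reduce survival to recurrence, but for infinitely many rivals, arbitrary priors and dependent data. Our criterion is modelled on Wiener's test for random walks [10]. That test does not apply directly, because an HMM likelihood has no finite dimensional sufficient statistic: the whole random log likelihood function must be controlled at the rare times when its gradient hits a small set.

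Section 2 fixes notation and Section 3 constructs the test. Section 4 states the theorems, Section 5 works out examples and Section 6 concludes. Proofs of the theorems are in the Appendix.

## 2 Preliminaries

The source is a stationary process $\{Y_t\}_{t\in\mathbb Z}$ with law $p$. An HMM is given by a $K\times K$ transition matrix $P^\theta$ and a $K\times L$ emission matrix $Q^\theta$. Its stationary output law is $p^\theta$. The candidates are indexed by a countable set $\Theta\subset\mathbb R^d$ and have prior probabilities $p_0^\theta>0$. The classifier computes

$$p_t^\theta=\frac{p_0^\theta\,p^\theta(Y_1\ldots Y_t)}{\sum_{\zeta\in\Theta}p_0^\zeta\,p^\zeta(Y_1\ldots Y_t)},\qquad \hat\theta_t=\arg\max_\theta p_t^\theta .\tag{1}$$

Starting the hidden chain uniformly, as in [13], changes the likelihoods by uniformly bounded factors and affects none of our results.

Let $\Omega$ be the space of pasts $\omega=(y_0,y_{-1},\ldots)$, and let $\omega_t=(Y_t,Y_{t-1},\ldots)$. We write $y\omega$ for the past obtained by appending a new symbol $y$, and $T$ for the map that deletes the newest symbol. The law of $\omega_0$ is $\mu$. The cross entropy is

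$$H(q;p)=\int\log\frac{p(y_0\mid y_{-1}y_{-2}\ldots)}{q(y_0\mid y_{-1}y_{-2}\ldots)}\,d\mu .$$

We place the best model at $\theta=0$ and mark it with a star. Thus $p^*$ is its law, $\mu^*$ is the law of its past, and $p_t^*$ is its posterior probability. Put

$$h(\theta)=H(p^\theta;p)-H(p^*;p),\qquad D(\theta)=H(p^\theta;p^*).\tag{2}$$

The best model is *eliminated* if $p_t^*\to0$ almost surely. It *survives* if $\limsup_t p_t^*=1$ almost surely.

We write $B(b)$ for the closed ball of radius $b$ about the origin and $|J|$ for the volume of a set $J$. The letters $c,C$ denote positive constants independent of time, and $\asymp$ means equality up to such constants.

## 3 The Elimination Test

Suppose that $\Theta$ is bounded and $h\ge0$ on $\Theta$. Define

$$\Lambda_t=\Big\{x\in B(\sqrt t):\ \sum_{\theta\in\Theta}p_0^\theta\exp\big(x\cdot\theta-\sqrt t\,|\theta|^2-t\,h(\theta)\big)\le e\Big\}.\tag{3}$$

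This set is compact, convex and nonrandom. Informally, $x$ stands for the centered score of the best model, and $\Lambda_t$ contains the scores at which its rivals have bounded total odds. The quadratic term represents a favorable fluctuation in the curvature of the log likelihood.

For $m\ge1$, Jensen's inequality gives

$$\sum_\theta p_0^\theta e^{z_\theta/m}\le\Big(\sum_\theta p_0^\theta e^{z_\theta}\Big)^{1/m}.\tag{4}$$

Using (4) with $m=t'/t$, and the bound $x\cdot\theta-\sqrt t|\theta|^2\le|x|^2/(4\sqrt t)$, we get

$$B(t^{1/4})\subset\Lambda_t\subset\Lambda_{t'}\subset(t'/t)\Lambda_t\qquad(1\le t\le t').\tag{5}$$

Let $x_t+J_t$ be the ellipsoid of largest volume in $\Lambda_t$, where $J_t$ is centered at the origin. John's theorem [12] says that $\Lambda_t\subset x_t+dJ_t$. Since $0\in\Lambda_t$, it follows that

$$x_t+J_t\subset\Lambda_t\subset2dJ_t.\tag{6}$$

**Elimination Test**

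1. Find the semi-axes $a_1\le\dots\le a_d$ of $J_t/\sqrt t$. By (5) and (6), they lie in $[t^{-1/4}/(2d),\,1]$.

2. Compute
$$\mathrm{vol}_t=\prod_{i=1}^d a_i,\qquad \mathrm{cap}_t=\Big(\int_0^1\prod_{i=1}^d(a_i^2+s)^{-1/2}\,ds\Big)^{-1}.\tag{7}$$

3. Check whether $\sum_{k\ge1}\mathrm{cap}_{2^k}$ converges.

**Remark:** For $d\ge3$, the classical formula for ellipsoids shows that $\mathrm{cap}_t$ is comparable to the Newtonian capacity of $\Lambda_t/\sqrt t$. The source enters the test only through the numbers $h(\theta)$.

## 4 Survival and Elimination of the Best Model

We use three groups of assumptions.

**A** The source.

- **A1** $\{Y_t\}$ is stationary and ergodic.
- **A2** Its values lie in $\{1,\ldots,L\}$, with $L\ge2$.
- **A3** The conditional probabilities $p(y\mid\omega)$ of the next symbol are at least some $\alpha>0$.
- **A4** They have a version on all of $\Omega$ such that, for some $\rho<1$, we have $|p(y\mid\omega)-p(y\mid\omega')|\le C\rho^m$ whenever $\omega,\omega'$ share their newest $m$ symbols.

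**B** The candidates.

- **B1** $\Theta$ lies in a compact convex set $\Delta\subset\mathbb R^d$ that has $0$ in its interior.
- **B2** On a neighborhood of $\Delta$, the entries of $P^\theta$ and $Q^\theta$ are smooth and strictly positive.

**C** The best model.

- **C1** $0\in\Theta$ and $h\ge0$ on $\Theta$. Ties are allowed.
- **C2** (Regularity.) For some $c_0>0$, we have $D(\theta)\ge c_0|\theta|^2$ on $\Theta$ and on a neighborhood $\Delta_0\subset\Delta$ of $0$.

**Remark:** A1–A3 are the assumptions of [13]. Every HMM with positive entries satisfies A4, whatever its number of states (Lemma 5). Every collection allowed in [13] satisfies B1–B2, with the $d=K(K+L-2)$ free matrix entries as coordinates. C2 expresses identifiability and nonsingular Fisher information. After the states of the candidates are suitably relabelled, it holds for Lebesgue-almost every choice of best model (Lemma 10).

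**Theorem 1** *Assume A1–A4, B1–B2 and C1–C2.*

*(a) If $\sum_k\mathrm{cap}_{2^k}<\infty$, the best model is eliminated.*

*(b) If $\sum_k\mathrm{cap}_{2^k}=\infty$, the best model survives.*

*(c) For each $\epsilon\in(0,1)$, we have $\mathrm{Prob}(p_t^*\ge\epsilon)\asymp\mathrm{vol}_t$ as $t\to\infty$.*

*If the sum in (3) is replaced by a supremum, the resulting test applies to $\hat\theta_t$. The event that $\hat\theta_t=0$ infinitely often has probability zero or one according as the series converges or diverges, and $\mathrm{Prob}(\hat\theta_t=0)\asymp\mathrm{vol}_t$.*

**Remark:** Parts (a)–(c) hold, with the same proof, for any prior with an atom at $0$, once sums are read as integrals. They therefore also apply to the Bayes factor of a misspecified point null that is at least as good as every alternative.

We can evaluate the test whenever $0$ is not a degenerate critical point of $h$. Define

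$$r=\begin{cases}d-1&\text{if }\nabla h(0)\ne0,\\ d&\text{if }\nabla h(0)=0\text{ and }\nabla^2h(0)\text{ is nonsingular and indefinite},\\ 0&\text{if }\nabla h(0)=0\text{ and }\nabla^2h(0)\text{ is definite}.\end{cases}$$

The *dyadic collection* consists of $0$ and all points of $\Delta_0$ with dyadic rational coordinates at which $h>0$. Its best model is unique. A prior on it is *polynomial* if $p_0^\theta\ge2^{-Cj}$ for all candidates $\theta\in2^{-j}\mathbb Z^d$ and all $j\ge1$.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $r$ is defined.*

*(a) If $r\le2$, the best model survives, for every collection and every prior.*

*(b) For the dyadic collection with a polynomial prior, $\mathrm{Prob}(p_t^*\ge\epsilon)=t^{-r/4+o(1)}$ for each $\epsilon\in(0,1)$. If also $r\ge3$, the best model is eliminated, and almost surely $\hat\theta_t\neq0$ for all large $t$.*

The last theorem needs no regularity assumption. Call a countable collection of $K$-state, $L$-symbol HMM's with a positive prior *admissible* if its matrix entries are bounded away from zero and exactly one model minimizes the cross entropy.

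**Theorem 3** *Let $d=K(K+L-2)$.*

*Case 1: $d\ge4$, that is, $K\ge2$ or $L\ge5$. For every source satisfying A1–A4, there is an admissible collection whose best model is eliminated.*

*Case 2: $d=2$ or $3$. Under A1–A4, the best model of every admissible collection survives. There are, however, a source satisfying A1–A3 and an admissible collection whose best model is eliminated.*

*Case 3: $d=1$. Under A1–A3, the best model of every admissible collection survives.*

**Remark:** Let $p_t^{*,N}$ be the posterior probability computed from the first $N$ candidates. For an admissible collection whose best model is eliminated, almost surely

$$\lim_{N\to\infty}\lim_{t\to\infty}p_t^{*,N}=1,\qquad\lim_{t\to\infty}\lim_{N\to\infty}p_t^{*,N}=0 .$$

In particular, uniqueness of the best model does not imply $p_t^*\to1$, a step used in the proof of Theorem 3 of [13]. That theorem concerns fixed $t$ and remains true.

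## 5 Examples

**Coins and dice.** Let the source be a fair die with $L$ faces. Take the dyadic collection of memoryless models around a loaded die, with a polynomial prior. Then $r=L-2$. For $L=3$ or $4$, $p_t^*$ tends to zero in probability, yet almost surely returns arbitrarily close to one. For $L\ge5$ it tends to zero almost surely. With two-state candidates, elimination is already possible for a fair coin.

**The prior alone can decide.** Let $d=4$ and $\nabla h(0)\ne0$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be an orthonormal basis of $\nabla h(0)^\perp$. For each large $j$, take six rivals

$$\theta=\pm2^{-j}\mathbf e_i+O(4^{-j}),\qquad h(\theta)=4^{-j}j^{-3}.$$

They exist by (20) below. The proof of Theorem 2 also gives $a_4\ge c$ and $\mathrm{cap}_t\le Ca_3$. Put $t=2^k$.

First let the rivals of level $j$ have prior $\asymp j^{-2}$. Choose $j$ with $2^{-j}\asymp t^{-1/2}k^{3/2}$, so that $j\asymp k$ and $th(\theta)\le C$. These six terms of (3) force $|x\cdot\mathbf e_i|\le C\sqrt t\,k^{-3/2}\log k$ on $\Lambda_t$. Hence $\mathrm{cap}_t\le Ck^{-3/2}\log k$, and the best model is eliminated.

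Now let them have prior $\asymp2^{-j}$, and let $|x|\le\eta\sqrt t/k$ with $\eta\le1$. For $j\le k$, the exponent in (3) is at most $|x|^2|\theta|^2/(4th(\theta))\le C\eta j$. For $j>k$, it is at most $|x||\theta|\le C\eta$. So $x\in\Lambda_t$ if $\eta$ is a small constant. Thus $a_1\ge c/k$ and $\mathrm{cap}_t\ge c/k$. The same best model survives against the same rivals.

## 6 Conclusions

A model can beat each rival almost surely and still lose permanently to their mixture, even among two-state binary HMM's. For fading memory and a regular best model, the volume of $\Lambda_t$ governs success at a given time, and its capacity governs whether success recurs. We have not obtained a test at singular best models, where C2 fails. Nor does our test decide when survival improves to $p_t^*\to1$.

## A Appendix: Proof of Theorems

Lemmas 4 and 6–9 assume the hypotheses of Theorem 1. Define

$$f_\theta(\omega)=\log p^\theta(y_0\mid y_{-1}y_{-2}\ldots),\qquad g_\theta=f_\theta-f_0+h(\theta),\qquad F_t(\theta)=\sum_{s=1}^tg_\theta(\omega_s).$$

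Then $\int g_\theta\,d\mu=0$ and $g_0=0$. On $C^2(\Delta)$ we use the norm $\|F\|=\sup|F|+\sup|\nabla F|+\sup|\nabla^2F|$, with the operator norm in the last term. Put

$$S_t=\nabla F_t(0),\qquad M_t=1+\|F_t\|/\sqrt t,\qquad w(\theta)=\int g_\theta\,d\mu^*=h(\theta)-D(\theta).$$

The pasts $\omega_t$ form a Markov chain. We write $\mathrm{Prob}_\omega$ and $E_\omega$ when it starts from $\omega$. The main estimate is the following.

**Lemma 4** *Let $J$ be a compact convex set, symmetric about $0$. The following bounds are uniform in $J$, $\omega$, $x_0\in\mathbb R^d$ and $t\ge1$.*

*(a) If $J\supset B(1)$, then*
$$E_\omega\big[M_t^{d+1};\,S_t\in x_0+J\big]\le C|J|\,t^{-d/2}.$$

*(b) There is a constant $R$ with the following property. For each $A\ge0$ there are $b_A,c_A>0$ such that, if $J\supset B(b_A)$ and $x_0+J\subset B(\sqrt t)$, then $G_t=F_t-A\sqrt t\,w$ satisfies*
$$\mathrm{Prob}_\omega\big(\nabla G_t(0)\in x_0+J,\ \|G_t\|\le R\sqrt t\big)\ge c_A|J|\,t^{-d/2}.$$

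It is essential that $R$ does not depend on $A$. We prove Lemma 4 after four auxiliary lemmas. The first is a standard forgetting property, going back to [3].

**Lemma 5** *Assume B1–B2. The map $\omega\mapsto f_\cdot(\omega)$ is bounded from $\Omega$ into $C^3(\Delta)$. For some $\rho<1$, its values at two pasts sharing their newest $m$ symbols differ by at most $C\rho^m$ in $C^3(\Delta)$. Moreover, uniformly in $\theta$ and $t$,*

$$\Big|\log\frac{p^\theta(Y_1\ldots Y_t)}{p^*(Y_1\ldots Y_t)}-F_t(\theta)+t\,h(\theta)\Big|\le C_1.\tag{8}$$

**Proof:** Let $\beta>0$ bound all matrix entries from below. Represent the predicted law of the hidden state by its logarithm $z$, modulo constants, with norm $\max z-\min z$. Observing $y$ updates $z$ to

$$\Psi_y(\theta,z)_{x'}=\log\sum_xe^{z_x}Q^\theta_{xy}P^\theta_{xx'} .$$

The values of $\Psi_y$ have norm at most $\log(1/\beta)$. Its Jacobian in $z$ is a stochastic matrix, each of whose rows dominates $\beta$ times the probability vector proportional to $(e^{z_x}Q^\theta_{xy})_x$. So the Jacobian contracts the norm by the factor $1-\beta$.

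Start the iteration from the stationary law. A $\theta$-derivative of order $k\le3$ of the next iterate is this Jacobian applied to the same derivative of the current iterate, plus a polynomial in lower derivatives with coefficients smooth in $(\theta,z)$. Induction on $k$ shows that all these derivatives are uniformly bounded. A second induction shows that, for two input strings with the same last $m$ symbols, they differ by at most $C(1+m)^k(1-\beta)^m$.

The conditional log probability of the next symbol is smooth in $(\theta,z)$. Letting the length of the past grow proves the first two claims. Summing the geometric errors gives (8). •

Fix $\rho<1$ large enough for both A4 and Lemma 5. Let $\|v\|_\rho=\sup|v|+\sup_m\rho^{-m}\mathrm{var}_m v$, where $\mathrm{var}_m v$ is the largest change in $v$ between pasts sharing their newest $m$ symbols. Let $\mathcal B$ be the space of real functions with finite norm and $\mu$-mean zero. For functions $u,v$, write $U_t=\sum_{s=1}^tu(\omega_s)$ and $V_t=\sum_{s=1}^tv(\omega_s)$.

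**Lemma 6** *There are $\rho_1<1$ and $\delta>0$ such that the following hold.*

*(a) For $u,v\in\mathcal B$, we have $|E\,u(\omega_0)v(\omega_k)|\le C\rho_1^{|k|}\|u\|_\rho\|v\|_\rho$. The bilinear form $\sigma(u,v)=\sum_{k\in\mathbb Z}E\,u(\omega_0)v(\omega_k)$ is nonnegative definite.*

*(b) If $v\in\mathcal B$ and $\sigma(v,v)=0$, then $v=u-u\circ T$ for a continuous $u$.*

*(c) Extend $\sigma$ bilinearly to $\mathcal B+i\mathcal B$. For $v$ in this space with $\|v\|_\rho\le\delta$, uniformly in $\omega$,*
$$E_\omega e^{V_t}=\big(1+O(\|v\|_\rho)\big)\exp\Big(\tfrac t2\sigma(v,v)+O(t\|v\|_\rho^3)\Big)+O(\rho_1^t).$$

**Proof:** We have $E_\omega e^{V_t}=\mathcal L_v^t1(\omega)$, where $\mathcal L_vu(\omega)=\sum_yp(y\mid\omega)e^{v(y\omega)}u(y\omega)$. By A3–A4, $\mathcal L_0$ is the Ruelle operator of a normalized Hölder potential on a full shift. The assertions are the standard consequences of its spectral gap: decay of correlations, the characterization of zero variance, and analytic perturbation of the leading eigenvalue. See [16, Theorem 2.2 and Chapter 4]. •

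Let $\chi=\nabla_\theta g_\theta|_{\theta=0}$ and $\Sigma=(\sigma(\chi_i,\chi_j))_{i,j}$. For $u\in\mathcal B$, put $w_u(\theta)=\sigma(u,g_\theta)$. Testing on linear functionals, Lemmas 5 and 6(a) show that the series defining $w_u$ converges in $C^3(\Delta)$. It therefore commutes with derivatives up to order three and with continuous linear functionals.

**Lemma 7** *The matrix $\Sigma$ is nonsingular, and $w$ lies in the closure of $\{w_u:u\in\mathcal B\}$ in $C^2(\Delta)$.*

**Proof:** Let $\mathbf e$ be a unit vector. Differentiate $\sum_ye^{f_\theta(y\omega)}=1$ twice in direction $\mathbf e$ at $0$. This shows that, under $p^*$, the variables $\partial_{\mathbf e}f_0(\omega_t)$ are stationary martingale differences with variance $\partial_{\mathbf e}^2D(0)\ge2c_0$. If $\mathbf e^T\Sigma\mathbf e=0$, Lemma 6(b) makes $\partial_{\mathbf e}f_0$ a constant plus $u-u\circ T$. Integrating against $\mu^*$ shows that the constant is zero. The martingale is then bounded, although its variance grows linearly, a contradiction.

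The second claim follows by the usual duality argument for the support of a Gaussian measure. Let a continuous functional $\ell$ annihilate every $w_u$. The function $v(\omega)=\ell(g_\cdot(\omega))$ belongs to $\mathcal B$, and $\sigma(v,v)=\ell(w_v)=0$. By Lemma 6(b), $\ell(w)=\int v\,d\mu^*=0$. Now apply the Hahn–Banach theorem. •

Let $\gamma$ be the centered normal density with covariance $\Sigma$. Fix a Schwartz probability density $\phi$ on $\mathbb R^d$ with $\phi(0)>0$, whose Fourier transform $\hat\phi$ is supported in a sufficiently small ball. A multiple of the squared transform of an even bump function will do. The next lemma uses the spectral method for local limit theorems, as in [9].

**Lemma 8** *As $t\to\infty$, uniformly in $\omega$, in $z\in\mathbb R^d$ and in $v$ from any bounded subset of $\mathcal B$,*

$$t^{d/2}E_\omega\big[\phi(\sqrt t\,z-S_t)\,e^{V_t/\sqrt t}\big]=e^{\sigma(v,v)/2}\,\gamma\big(z-\sigma(v,\chi)\big)+o(1).$$

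**Proof:** By Fourier inversion, the left side is

$$(2\pi)^{-d}\int\hat\phi(\eta/\sqrt t)\,e^{-i\eta\cdot z}\,E_\omega e^{(V_t+i\eta\cdot S_t)/\sqrt t}\,d\eta .$$

Apply Lemma 6(c) to $(v+i\eta\cdot\chi)/\sqrt t$. The additive error contributes $O(t^{d/2}\rho_1^t)$. The exponent in the main term is

$$\tfrac12\sigma(v,v)+i\eta\cdot\sigma(v,\chi)-\tfrac12\eta^T\Sigma\eta+O\big((\|v\|_\rho^3+|\eta|^3)/\sqrt t\big).$$

If the support of $\hat\phi$ is small enough, a choice independent of $v$, the real part is at most $C-\frac14\eta^T\Sigma\eta$ on the domain of integration. The errors vanish uniformly for bounded $\eta$. Dominated convergence now gives the stated Gaussian integral, uniformly. •

**Proof of Lemma 4** Let $\nu$ be a finite measure on paths and let $u\in\mathcal B$. Suppose that

$$\int\exp\big(V_t/\sqrt t-\sigma(u,v)\big)\,d\nu\le N\quad\text{for all }v\in\mathcal B\text{ with }\|v\|_\rho\le1.\tag{9}$$

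Using $\pm v$ and homogeneity, we get $\int|V_t/\sqrt t-\sigma(u,v)|^{d+1}d\nu\le CN\|v\|_\rho^{d+1}$ for every $v\in\mathcal B$. Apply this to the $\theta$-derivatives of $g_\theta$ of order at most three, and integrate over $\Delta$. The Sobolev embedding $W^{3,d+1}(\Delta)\subset C^2(\Delta)$, together with the case $v=0$ of (9), gives

$$\int\big(1+\|F_t/\sqrt t-w_u\|\big)^{d+1}d\nu\le CN.\tag{10}$$

Here $C$ does not depend on $u$ or $\nu$.

(a) Take $u=0$ and $d\nu=\phi(x-S_t)\,d\mathrm{Prob}_\omega$. Then (9) holds with $N=Ct^{-d/2}$, by Lemma 8 for large $t$ and by boundedness for small $t$. Integrate (10) over $x\in x_0+2J$. If $S_t\in x_0+J$, the integral of $\phi(x-S_t)$ over this set is at least $\int_{B(1)}\phi>0$. This proves (a).

(b) By Lemma 7, choose $u$ with $\|w_u-Aw\|\le1$. Consider any $x$ with $|x-A\sqrt t\,\nabla w(0)|\le\sqrt t$. Since $\nabla w_u(0)=\sigma(u,\chi)$, the vector $z=x/\sqrt t-\sigma(u,\chi)$ satisfies $|z|\le2$. Define a probability measure by

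$$d\nu=Z^{-1}\phi(x-S_t)\,e^{U_t/\sqrt t}\,d\mathrm{Prob}_\omega .$$

By Lemma 8, $Z\ge ct^{-d/2}$ for large $t$, and the integral in (9) equals

$$e^{\sigma(v,v)/2}\,\gamma\big(z-\sigma(v,\chi)\big)/\gamma(z)+o(1).$$

So for $t\ge t_A$, (9) holds with $N$ *independent of $A$*. By (10) and Markov's inequality, $\nu(\|G_t\|\le R\sqrt t)\ge3/4$ for some $R$ independent of $A$. Applying (9) to a small positive multiple of $u$ gives $\nu(U_t/\sqrt t\le C_A)\ge3/4$. Hence

$$E_\omega\big[\phi(x-S_t);\,\|G_t\|\le R\sqrt t\big]\ge\tfrac12Ze^{-C_A}\ge c_A't^{-d/2}.\tag{11}$$

Part (a) for unit balls and the rapid decay of $\phi$ show that the event $|x-S_t|>b/2$ contributes at most $\varepsilon(b)t^{-d/2}$ to (11), where $\varepsilon(b)\to0$ as $b\to\infty$. Choose $b_A$ with $\varepsilon(b_A)\le c_A'/2$ and $b_A^2\ge t_A$. The hypotheses of (b) then imply $t\ge t_A$.

Discard that event and integrate (11) over $x\in A\sqrt t\,\nabla w(0)+x_0+J/2$. On the remaining event, $\nabla G_t(0)\in x_0+J$. Since $\int\phi=1$, part (b) follows. •

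From now on take $A=(1+R)/c_0$ in the definition of $G_t$. The next lemma connects the posterior to the sets (3).

**Lemma 9** *(a) For each $\epsilon\in(0,1)$ there is $\lambda\ge1$ such that $p_t^*\ge\epsilon$ implies $S_t\in\lambda M_t\Lambda_t$.*

*(b) There are numbers $\epsilon_t\to0$ such that $2\nabla G_t(0)\in\Lambda_t$ and $\|G_t\|\le R\sqrt t$ together imply $p_t^*\ge1-\epsilon_t$.*

**Proof:** (a) By (1) and (8), $\sum_\theta p_0^\theta e^{F_t(\theta)-th(\theta)}\le e^{C_1}/\epsilon$. Put $\lambda=1+C_1+\log(1/\epsilon)$ and $m=\lambda M_t$. Taylor's formula and $h\ge0$ give, on $\Theta$,

$$(S_t/m)\cdot\theta-\sqrt t|\theta|^2-th(\theta)\le\big(F_t(\theta)-th(\theta)\big)/m .$$

By (4), the sum in (3) is at most $e$ at $x=S_t/m$. Also $|S_t|/m\le\sqrt t$.

(b) Put $x=2\nabla G_t(0)$. We have

$$F_t-th=G_t-A\sqrt t\,D-(t-A\sqrt t)\,h .$$

For $t\ge4A^2$ and $\theta\in\Theta$, Taylor's formula, C1, C2 and the choice of $A$ give

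$$F_t(\theta)-th(\theta)\le\tfrac12\big(x\cdot\theta-\sqrt t|\theta|^2-th(\theta)\big)-\tfrac12\sqrt t|\theta|^2 .$$

By the Cauchy–Schwarz inequality and dominated convergence,

$$\sum_{\theta\ne0}p_0^\theta e^{F_t(\theta)-th(\theta)}\le\Big(e\sum_{\theta\ne0}p_0^\theta e^{-\sqrt t|\theta|^2}\Big)^{1/2}\to0.\tag{12}$$

Now use (8). •

**Proof of Theorem 1** Let $n$ be large. Write $b_i=\sqrt n\,a_i$ for the semi-axes of $J_n$, and define

$$\psi_n(s)=\prod_i\frac{b_i}{(b_i^2+s)^{1/2}}\asymp\prod_i\min\Big(1,\frac{b_i}{\sqrt s}\Big),\qquad m_n=\int_0^n\psi_n(s)\,ds=\frac{n\,\mathrm{vol}_n}{\mathrm{cap}_n}.$$

The function $\psi_n$ is decreasing and at most one. Also $m_n\ge2^{-d/2}b_1^2\to\infty$.

*Three estimates.* Split according to the events $2^j\le M_t<2^{j+1}$, $j\ge0$. For fixed $\lambda\ge1$ and $t\ge n$, Lemma 4(a) gives

$$\mathrm{Prob}(S_t\in\lambda M_tJ_n)\le C\sum_{j\ge0}2^{-j(d+1)}(2^{j+1}\lambda)^d|J_n|\,t^{-d/2}\le C_\lambda\mathrm{vol}_n.\tag{13}$$

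If $S_s\in x+J_n$ and $M_s<2^{j+1}$, then $S_s$ lies in a fixed box with half-sides $\min(b_i,2^{j+1}\sqrt s)$. The same splitting therefore gives, for all $x$, $\omega$ and $s\ge1$,

$$\mathrm{Prob}_\omega(S_s\in x+J_n)\le C\psi_n(s).\tag{14}$$

Finally, apply Lemma 4(b) with $A=0$ to the ellipsoid with the axes of $J_n$ and semi-axes $\min(b_i,\sqrt s)$. For $s$ larger than a fixed constant,

$$\mathrm{Prob}_\omega\big(S_s\in J_n,\ \|F_s\|\le R\sqrt s\big)\ge c\,\psi_n(s).\tag{15}$$

*Part (c).* The upper bound follows from Lemma 9(a), (6) and (13). For $n\le t<2n$, define

$$\mathcal A_{n,t}=\big\{2\nabla G_t(0)\in x_n+J_n,\ \|G_t\|\le R\sqrt t\big\}.$$

By Lemma 4,

$$\mathrm{Prob}(\mathcal A_{n,t})\asymp\mathrm{vol}_n.\tag{16}$$

On this event $p_t^*\ge1-\epsilon_t$, by (5), (6) and Lemma 9(b). Taking $t=n$ gives the lower bound.

*Part (a).* Fix $\epsilon\in(0,1)$, and let $\tau$ be the first time $t\ge n$ with $p_t^*\ge\epsilon$. If $\tau\le2n$, then $S_\tau\in4d\lambda M_\tau J_n$, by Lemma 9(a), (5) and (6). Suppose in addition that, for $t=\tau+s$ with $1\le s\le n$,

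$$S_t-S_\tau\in J_n,\qquad\|F_t-F_\tau\|\le R\sqrt s.\tag{17}$$

Since $s\le\tau$, we have $M_\tau\le(2+R)M_t$. Therefore $S_t\in\lambda'M_tJ_n$, where $\lambda'=1+4d\lambda(2+R)$.

By the strong Markov property and (15), the conditional expected number of $s\le n$ satisfying (17) is at least $c\,m_n$. Using (13), we obtain

$$c\,m_n\,\mathrm{Prob}(\tau\le2n)\le\sum_{t=n}^{3n}\mathrm{Prob}(S_t\in\lambda'M_tJ_n)\le Cn\,\mathrm{vol}_n.$$

Thus $\mathrm{Prob}(\tau\le2n)\le C\,\mathrm{cap}_n$. Apply the Borel–Cantelli lemma along $n=2^k$, and then let $\epsilon\to0$ along a sequence.

*Part (b).* We use the second moment method, as in [15]. For $n=2^k$, put

$$\kappa_k=\mathrm{cap}_n,\qquad Z_k=\frac1{m_n}\sum_{t=n}^{2n-1}\mathbf 1_{\mathcal A_{n,t}} .$$

By (16), $EZ_k\asymp\kappa_k$. The event $\mathcal A_{n',t'}$ confines $S_{t'}$ to a fixed translate of $J_{n'}$. So for $t<t'$, conditioning at time $t$ and using (14) gives

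$$\mathrm{Prob}(\mathcal A_{n,t}\cap\mathcal A_{n',t'})\le C\,\mathrm{vol}_n\,\psi_{n'}(t'-t).\tag{18}$$

Summing with $n'=n$ gives $EZ_k^2\le C\kappa_k$, and hence $EZ_kZ_{k+1}\le C(\kappa_k+\kappa_{k+1})$. If $n'=2^{k'}$ with $k'\ge k+2$, then $t'-t\ge n'/2$, so $\psi_{n'}(t'-t)\le C\,\mathrm{vol}_{n'}$. In that case (18) gives $EZ_kZ_{k'}\le C\kappa_k\kappa_{k'}$.

Write $\bar\kappa=\sum_{k=k_0}^{k_1}\kappa_k$. The Cauchy–Schwarz inequality yields

$$\mathrm{Prob}\Big(\sum_{k=k_0}^{k_1}Z_k>0\Big)\ge\frac{c\,\bar\kappa^2}{\bar\kappa+\bar\kappa^2}.$$

Let $k_1\to\infty$ and then $k_0\to\infty$. With positive probability, infinitely many of the events $\mathcal A_{2^k,t}$ occur, and then $\limsup p_t^*=1$. By (8), the latter event is

$$\Big\{\liminf_{t\to\infty}\ \sum_{\theta\ne0}p_0^\theta\exp\sum_{s=1}^t(f_\theta-f_0)(\omega_s)=0\Big\}.$$

It is shift invariant, because the $f_\theta$ are uniformly bounded. By A1 it has probability one.

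*The estimate $\hat\theta_t$.* Replace the sum in (3) by a supremum. The set remains compact and convex. Inequality (4) holds for suprema because $p_0^\theta\le1$, so (5) and (6) persist. The Cauchy–Schwarz step and the limit in (12) also hold for suprema. Hence Lemma 9(a) holds with hypothesis $\hat\theta_t=0$, and Lemma 9(b) holds, for large $t$, with conclusion $\hat\theta_t=0$. The rest of the proof is unchanged, with a supremum in the invariant event. •

**Proof of Theorem 2** We first show that

$$a_i\ge c\quad\text{for }i>r.\tag{19}$$

If $\mathbf n=\nabla h(0)\ne0$, then $|\mathbf n\cdot\theta|\le h(\theta)+C|\theta|^2$ on $\Theta$. So $\pm c\sqrt t\,\mathbf n\in\Lambda_t$ for small $c$, and (6) gives $a_d\ge c$.

If $\nabla h(0)=0$ and the Hessian is definite, then $h(\theta)\ge c|\theta|^2$ for all candidates in some ball $B(\delta)$. (In the negative definite case, C1 leaves no rivals there.) Let $|x|\le\eta\sqrt t$, with $\eta\le\delta$ small. The exponent in (3) is at most $\eta^2/(4c)\le1$ inside $B(\delta)$, and at most zero outside. So $\Lambda_t\supset B(\eta\sqrt t)$. In the remaining case $r=d$, and (19) is empty.

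(a) By (19) and $a_i\ge t^{-1/4}/(2d)$,

$$1/\mathrm{cap}_t\le C\int_0^1(t^{-1/2}+s)^{-1}ds\le C\log t .$$

The series diverges, and Theorem 1(b) applies.

(b) For $r=0$, use (19) and Theorem 1(c). Let $r>0$. If $\nabla h(0)\neq0$, take $\mathbf n=\nabla h(0)$, a unit vector $\mathbf e\perp\mathbf n$, and $l=2$. In the indefinite case, take a unit vector with $\mathbf e^T\nabla^2h(0)\mathbf e=0$, put $\mathbf n=\nabla^2h(0)\mathbf e\ne0$, and take $l=3$. In both cases the permitted vectors $\mathbf e$ form a symmetric set spanning a space of dimension $r$. Fix a basis of such vectors, together with their negatives.

For fixed $\lambda$ and $\delta\to0$, Taylor's formula gives

$$h(\delta\mathbf e+\lambda\delta^2\mathbf n)=\delta^l\big(\lambda|\mathbf n|^2+q(\mathbf e)+o(1)\big),$$

where $q(\mathbf e)$ does not depend on $\lambda$. Take $\lambda$ large and of either sign. By the intermediate value theorem, for small $\delta$,

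$$h\text{ takes every value in }[-\delta^l,\delta^l]\text{ at points }\delta\mathbf e+O(\delta^2).\tag{20}$$

Put $\delta=t^{-1/4}$ and choose such a point with $h=1/t$. Round it to a dyadic grid of mesh $\asymp t^{-2}$. For large $t$ we obtain a candidate $\theta=t^{-1/4}\mathbf e+O(t^{-1/2})$ with $0<h(\theta)\le2/t$ and $p_0^\theta\ge t^{-C}$. This single term of (3) forces $x\cdot\mathbf e\le Ct^{1/4}\log t$ on $\Lambda_t$.

Thus $J_t$ has width at most $Ct^{1/4}\log t$ in every direction of an $r$-dimensional subspace. The min-max principle gives $a_r\le Ct^{-1/4}\log t$. Together with (19), this shows that $\mathrm{vol}_t=t^{-r/4+o(1)}$.

For $d\ge3$, restricting the integral in (7) to $[0,a_3^2]$ gives $\mathrm{cap}_t\le2^{d/2}a_3$. So the series converges if $r\ge3$. Only single terms of (3) were used for this bound, so the series for $\hat\theta_t$ converges too. Apply Theorem 1. •

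One more lemma is needed for Theorem 3.

**Lemma 10** *Use the free matrix entries as coordinates. Lebesgue-almost every positive $K$-state, $L$-symbol HMM has the following property. If it is placed at the origin, then C2 holds for every collection with entries bounded away from zero, once the states of each candidate are relabelled to bring it closest to the origin.*

**Proof:** Let $\beta>0$ bound the entries from below. Fix a word $\mathbf y$ of length $m$, and let $I$ be the indicator that the newest $m$ symbols spell it. Put $\mathcal T_\theta u(\omega)=\sum_ye^{f_\theta(y\omega)}u(y\omega)$.

Coupling the hidden chain gives $|\mathcal T_\theta^nI-p^\theta(\mathbf y)|\le(1-\beta)^{n-m}$ for $n\ge m$. Hence $u=\sum_{n\ge0}(\mathcal T_\theta^nI-p^\theta(\mathbf y))$ is bounded by $m+1/\beta$ and satisfies $u-\mathcal T_\theta u=I-p^\theta(\mathbf y)$. The measure $\mu^*$ is invariant under $\mathcal T_0$, so the inequalities of Pinsker and Jensen give

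$$|p^*(\mathbf y)-p^\theta(\mathbf y)|=\Big|\int(\mathcal T_0-\mathcal T_\theta)u\,d\mu^*\Big|\le(m+1/\beta)\sqrt{2D(\theta)}.\tag{21}$$

We now use generic identifiability ([17], [1, Section 6.1]): for some $m=m(K,L)$, outside a null set of parameters, the law of $m$ consecutive symbols determines the HMM up to relabelling. The map from parameters to this law is rational. Since it is generically finite-to-one, the constant rank theorem shows that its differential is injective outside a null set.

Choose the origin outside both null sets. Then $\max_{\mathbf y}|p^\theta(\mathbf y)-p^*(\mathbf y)|\ge c|\theta|$ near $0$. The relabelled candidates have compact closure, which contains no relabelling of the origin other than the origin itself. By compactness, the same bound holds for all candidates with a smaller $c$. Now (21) gives C2. •

**Proof of Theorem 3**

*Case 1.* The function $(P,Q)\mapsto H(p^{(P,Q)};p)$ is continuously differentiable on the connected set of positive parameters, by Lemma 5. It is not constant, since it is unbounded on memoryless models. So its gradient is nonzero on a nonempty open set. Choose there a model with the property of Lemma 10, and take its dyadic collection with a polynomial prior. Then $r=d-1\ge3$, and Theorem 2(b) applies.

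*Case 2.* Here $K=1$, and models are probability vectors $q$. Pinsker's inequality gives C2. The function $h(q)=\sum_yp(y)\log(q^*_y/q_y)$ has positive definite Hessian. So $r\in\{0,d-1\}$, and under A4 Theorem 2(a) gives survival.

We construct the counterexample. Let $q^*$ be uniform, and let $\mathcal V=\{x\in\mathbb R^L:\sum_yx_y=0\}$, a space of dimension at least two. Take independent stationary chains $\{\xi_t^k\}_t$, $k\ge1$, on the unit ball of $\mathcal V$. At each step, chain $k$ is resampled uniformly with probability $2^{-k}$ and otherwise stays fixed. Put

$$\xi_t=\sum_k\varepsilon_k\xi_t^k,\qquad\varepsilon_k=c\,2^{-k/16},\qquad\sum_k\varepsilon_k=\frac1{2L}.$$

Given the chains, draw the $Y_t$ independently with laws $q^*+\xi_t$. This process is a factor of a product of mixing systems, so it is ergodic. It satisfies A3 with $\alpha=1/(2L)$, and its marginal is $q^*$.

As candidates take all rational probability vectors with entries at least $1/(2L)$. Give a vector with least common denominator $m$ a prior weight proportional to $m^{-L-1}$. These weights are summable, and $q^*$ is the unique best model.

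Let $\Xi_t=\sum_{s=1}^t\xi_s$, and let $n=2^k\le t\le2n$. The number $N$ of resamplings of chain $k$ in $[1,t]$ is binomial with mean at most two. The longest constant run of that chain in $[1,t]$ has length at least $n/(N+1)$. Condition on the other chains, on the resampling times, and on the values of the other runs. Then $\Xi_t$ is uniform on a ball of $\mathcal V$ with radius at least $\varepsilon_kn/(N+1)$. Hence

$$\mathrm{Prob}\big(|\Xi_t|\le2n^{2/3}\big)\le E\Big(\frac{2n^{2/3}(N+1)}{\varepsilon_kn}\Big)^2\le Cn^{-13/24}.$$

The steps of $\Xi_t$ have length at most one. A union bound over a grid of $O(n^{1/3})$ times therefore gives

$$\mathrm{Prob}\Big(\min_{n\le t\le2n}|\Xi_t|\le n^{2/3}\Big)\le Cn^{-5/24}.$$

By Borel–Cantelli, almost surely $|\Xi_t|\ge ct^{2/3}$ for all large $t$.

Let $\hat q_t$ be the empirical distribution of $Y_1,\ldots,Y_t$. Hoeffding's inequality, applied conditionally on the chains, gives $t(\hat q_t-q^*)=\Xi_t+O(\sqrt{t\log t})$ almost surely. Thus $|\hat q_t-q^*|\ge ct^{-1/3}$ eventually.

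Since $\hat q_t\to q^*$, the vector $\hat q_t$ is eventually a candidate, with prior at least $ct^{-L-1}$. By Pinsker's inequality, its log likelihood ratio against $q^*$ satisfies

$$t\sum_y\hat q_t(y)\log\frac{\hat q_t(y)}{q^*_y}\ge ct^{1/3}.$$

Therefore $p_t^*\le Ct^{L+1}e^{-ct^{1/3}}\to0$ almost surely.

*Case 3.* Now $K=1$ and $L=2$. Put $W_t=\sum_{s=1}^t(\mathbf 1_{\{Y_s=1\}}-p(1))$. The log likelihood ratio of a rival against the best model equals $\lambda_\theta W_t-th(\theta)$, where $\sup_\theta|\lambda_\theta|<\infty$ and $h(\theta)>0$.

Atkinson's theorem [2] says that the partial sums of a real, integrable, centered, stationary ergodic sequence almost surely come arbitrarily close to zero infinitely often. So almost surely $|W_t|\le1$ for infinitely many $t$. Along these times,

$$\sum_{\theta\ne0}p_0^\theta e^{\lambda_\theta W_t-th(\theta)}\le C\sum_{\theta\ne0}p_0^\theta e^{-th(\theta)}\to0 .$$

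Hence $\limsup p_t^*=1$. •
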